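# A square-root law for the extrapolated average block Kaczmarz method on coherent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Average block Kaczmarz methods replace the pseudoinverse of a block by an extrapolated stepsize. The known rates for this stepsize are those of a well-chosen constant stepsize. We prove that, with random blocks, it is faster by an unbounded factor on a class of systems with one dominant singular value. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of the second moment matrix of the rows, let $\tau\ge2$ be the block size, and put $\kappa=\lambda_1/\lambda_n$ and $\kappa_\tau=(\lambda_2+\tau^{-1}\sum_{i\ge2}\lambda_i)/\lambda_n$. If $\tau\kappa_\tau=O(\kappa)$ and the rows satisfy three moment conditions, the relative squared error reaches $\varepsilon$ after an expected
$$O\big((\sqrt{\kappa\kappa_\tau}+\kappa/\tau)\ln\tau\,(1+\ln(1/\varepsilon))+\tau\big)$$
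iterations. For a family of Gaussian row distributions, this rate is sharp up to the factor $\ln\tau$, and a second dominant singular value removes the gain. An example shows that greedy blocks need not share the acceleration.

**Keywords:** block Kaczmarz; extrapolated stepsize; stochastic Polyak stepsize; coherent systems

**Mathematics Subject Classification:** 65F10, 60J05

## 1. Introduction

We study how fast averaged row projections solve a consistent linear system
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rows $a_1,\dots,a_m$. The least-norm solution is denoted by $x^*$.

The method of Kaczmarz [1] treats one equation at a time. Its block versions, analyzed by Needell and Tropp in [2], apply the pseudoinverse of several rows. Necoara in [3], building on the extrapolation of Pierra [4], avoided the pseudoinverse by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\frac1{|\mathcal J_k|}\sum_{i\in\mathcal J_k}(b_i-a_i\cdot x_k)a_i,\tag{1.2}$$
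with random blocks $\mathcal J_k$ and the stepsize
$$\alpha_k=\frac{|\mathcal J_k|^{-1}\sum_{i\in\mathcal J_k}(b_i-a_i\cdot x_k)^2}{\|d_k\|^2}.\tag{1.3}$$
Wen, Yin, Liao and Huang in [5] obtained the greedy average block Kaczmarz (GABK) method by selecting the rows whose squared normalized residual is at least $\zeta$ times the largest. For unit rows, (1.2)–(1.3) is their update with equal weights and $\delta=1$, the setting of their experiments. Formula (1.3) is also a stochastic Polyak stepsize in the sense of Loizou et al. [6].

The analyses in [3, 5, 6] bound $\alpha_k$ from below by a constant. Necoara noted that his adaptive and constant stepsize rates coincide, and suggested that the adaptive rule may be faster. The recent Bregman extension [7] recovers his rate in the Euclidean case. The question is therefore whether (1.3) improves the *order* of the iteration count.

Let $\Sigma=A^TA/m$ have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\kappa=\lambda_1/\lambda_n$. With uniform sampling and a constant stepsize $\alpha$, the error $e_k=x_k-x^*$ satisfies $\mathbb Ee_k=(I-\alpha\Sigma)^ke_0$. Hence, for every $\alpha$ and every block size $\tau$,
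$$\sup_{e_0}\frac{\mathbb E\|e_k\|^2}{\|e_0\|^2}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}.\tag{1.4}$$
Blocks thus stop helping at the critical size $\tau\approx\operatorname{tr}\Sigma/\lambda_1$; see Ma et al. [8]. This size is bounded for coherent rows, which share a large common component. Known remedies solve block subproblems [9] or add tuned momentum [10].

In this paper, we show that the unmodified stepsize (1.3) passes this barrier. Put
$$\kappa_\tau=\frac{\lambda_2+\tau^{-1}\sum_{i\ge2}\lambda_i}{\lambda_n},$$
which is the usual constant-stepsize count with $\lambda_1$ deleted. Under assumptions (A1)–(A4) below, which require a single dominant eigenvalue, extrapolation replaces $\kappa$ by
$$(\sqrt{\kappa\kappa_\tau}+\kappa/\tau)\ln\tau,$$
at an additive cost of $O(\tau)$ iterations. It uses no spectral information.

The gain comes from the sampling noise. Akaike [11] showed that gradient steps with exact line search settle into a zigzag. With random blocks, the angle of this zigzag performs a random walk, which keeps returning to a narrow region where (1.3) is very large. Breaking the zigzag by deliberately randomized stepsizes is due to Raydan and Svaiter [12]; see also Kalousek [13]. Gower and Richtárik [14] found a square-root rate for a single Gaussian row in two unknowns. We know of no earlier proof that sampling alone accelerates (1.3) in arbitrary dimension. Our proof uses a drift inequality with a perturbed test function, a standard device [15].

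Section 2 states the algorithm and proves the bound. Section 3 gives examples and lower bounds, and Section 4 concludes.

## 2. The randomized average block Kaczmarz algorithm

Let $\mu$ be the uniform distribution on the rows of $A$. We also allow any distribution $\mu$ on $\mathbb R^n$, which models a stream of equations $a\cdot x=a\cdot x^*$. By working in the span of the rows, we may assume that $\Sigma=\mathbb E\,aa^T$ is invertible. We take $n\ge2$.

**Algorithm 1:** The randomized average block Kaczmarz algorithm [3].

```
Input: x_0 in the span of the rows, block size τ ≥ 2.
for k = 0, 1, ... do
    Draw τ independent rows from μ to form the block J_k.
    If all their residuals vanish, set x_{k+1} = x_k.
    Otherwise compute x_{k+1} from (1.2) and (1.3).
end
```

Each step projects the error orthogonally, so
$$g_k=1-\|e_{k+1}\|^2/\|e_k\|^2\in[0,1].$$
For $0<\varepsilon<1$, let $T_\varepsilon$ be the first $k$ with $\|e_k\|^2\le\varepsilon\|e_0\|^2$.

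Let $v$ be a unit eigenvector for $\lambda_1$, and put $\xi=\Sigma^{-1/2}a$. We assume the following for some $M\ge1$.

- **(A1)** $\mathbb E(\xi\cdot u)^8\le M$ for every unit vector $u$.
- **(A2)** $\mathbb E(\xi\cdot u)^2(\xi\cdot u')^2\ge1/M$ for all orthonormal $u,u'$ whose span contains $v$.
- **(A3)** $\operatorname{Var}(\|a\|^2-(a\cdot v)^2)\le M\lambda_1^2/\tau$.
- **(A4)** $\tau\lambda_2+\sum_{i\ge2}\lambda_i\le M\lambda_1$.

Constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $M$. In the three lemmas, $\tau$ exceeds a sufficiently large constant.

Scale the system so that $\lambda_1=1$, and put
$$B=\Sigma-vv^T,\quad \gamma_0=\frac{\operatorname{tr}B}{\tau},\quad \gamma=\lambda_2+\gamma_0+\tau^{-2},\quad \gamma_1=\sqrt{\gamma/\tau},\quad \Gamma=\sqrt\gamma\ln\tau .$$
Then $\tau^{-2}\le\gamma\le C/\tau$ and $\gamma\le C\gamma_1$.

Consider one step $e\mapsto e_+$, with $z=\Sigma^{1/2}e$ normalized to length one. After changing the sign of $v$ if needed, write
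$$z=rv+sy,\qquad r=\cos\varphi,\quad s=\sin\varphi,\quad 0\le\varphi\le\pi/2,$$
where $y\perp v$ is a unit vector. Put
$$z^\perp=-sv+ry,\qquad p=rs,\qquad \bar p=p+\tau^{-1/2},\qquad h=\frac1{\tau\bar p^2}\le1 .$$
The sampled rows $a_j=\Sigma^{1/2}\xi_j$ enter through
$$w=\frac1\tau\sum_{j=1}^\tau(\xi_j\cdot z)\xi_j=z+\nu,\qquad \mathbb E\nu=0 .$$
Let $w_1=w\cdot v$, $w_2=w\cdot y$, $q=w\cdot z$, $\rho=w\cdot Bw$ and $N=\nu\cdot B\nu$. For $w\ne0$, the vector $\Sigma^{1/2}e_+$ is a positive multiple of $(w\cdot\Sigma w)z-q\Sigma w=Xv+Y$, where
$$X=\rho r-sw_1w_2,\qquad Y=(w_1^2+\rho)sy-qBw .\tag{2.1}$$
If $e_+\neq0$, the new angle satisfies $\tan\varphi_+=\|Y\|/|X|$. Since $\|e\|^2\le1+s^2/\lambda_n$, the relative gain $g$ satisfies
$$\frac g{\lambda_n}\ge\frac{q^2}{(w_1^2+\rho)(s^2+\lambda_n)}.\tag{2.2}$$
We write $\hat g=\min\{g/\lambda_n,1/\gamma\}$.

Choose a unit vector $y'\perp v,y$ with $By\in\operatorname{span}(y,y')$, taking $y'=0$ if $n=2$. We measure the noise by
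$$R=1+\sqrt\tau\,(|\nu\cdot v|+|\nu\cdot y|+|\nu\cdot y'|)+\sqrt{N/\gamma},\qquad \eta=R/\sqrt\tau .$$

**Lemma 2.1.** *There are constants $c_0,C_1>0$ for which the following hold.*

(i) *On the event $\mathcal G=\{\eta\le c_0p\}$, let $\varphi+\vartheta$ be the polar angle of $(w_1,w_2)$. Then $\vartheta=\nu\cdot z^\perp+O(\eta^2)$ and*
$$\varphi_+=\frac\pi2-\varphi-\vartheta+\frac Np+O\Big(\frac{R^2\gamma\eta}{p^2}\Big).\tag{2.3}$$
*Both $\varphi+\vartheta$ and $\pi/2-\varphi_+$ lie within $O(\eta)$, and within $p/4$, of $\varphi$.*

(ii) *If $r\ge s$ and $e_+\ne0$, then $\cos\varphi_+\le C(s+\eta+R^2\gamma/s)$.*

(iii) *If $r\le s$, $\eta\le c_0$ and $|w_1|\ge C_1R^2\gamma_1$, then*
$$c|w_1|\le\sin\varphi_+\le C(|w_1|+R^2\gamma/|w_1|).$$

*Proof.* Put $\theta=y\cdot By\le\gamma$. The definition of $R$ gives
$$|\nu\cdot By|\le\gamma\eta,\qquad N\le R^2\gamma\le C\eta^2,\qquad \|B\nu\|\le R\gamma,\qquad q=1+O(\eta).$$
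Also $\rho=s^2\theta+N+O(s\gamma\eta)$ and $\rho\le4R^2\gamma$.

(i) The formula for $\vartheta$ follows from $\tan\vartheta=\nu\cdot z^\perp/q$. Put $E_0=R^2\gamma\eta/p^3$. Both $w_1/r$ and $w_2/s$ equal $1+O(\eta/p)$, so
$$-\frac X{sw_1w_2}=1-\theta-\frac N{s^2}+O(E_0).$$
Next, $Y/(sw_1^2)=y+D$, where $D=(\rho y-qBy-qB\nu/s)/w_1^2$. We have
$$\|D\|\le CR^2\gamma/p^2,\qquad \|D\|^2=O(E_0),\qquad D\cdot y=-\theta+N/r^2+O(E_0).$$
Since $r^{-2}+s^{-2}=p^{-2}$, division gives
$$\tan\varphi_+=\cot(\varphi+\vartheta)\,\big(1+N/p^2+O(E_0)\big).$$
The derivative of an angle with respect to the logarithm of its tangent is the product of its sine and cosine. Here this product is $p+O(\eta)$, which proves (2.3). The last assertion follows for small $c_0$.

(ii) The claim is trivial if $\eta>c_0$ or $s<16R^2\gamma$. Otherwise (2.1) gives $\|Y\|\ge s/4-2R\gamma\ge s/8$ and $|X|\le4R^2\gamma+2s(s+\eta)$.

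(iii) For large $C_1$, (2.1) gives $|X|\asymp|w_1|$ and $\|Y\|\le w_1^2+CR^2\gamma$. It remains to show that $\|Y\|\ge cw_1^2$.

Write $w=w_1v+w_2y+w_3y'+u$, where $u\perp v,y,y'$ and $|w_3|\le\eta$. From $q=rw_1+sw_2$ we obtain
$$Y\cdot y=sw_1^2+(sw_3y'+su-rw_1y)\cdot Bw .$$
Here $y'\cdot Bw=-Y\cdot y'/q$ and $|y\cdot Bw|\le2\gamma$. Since $u\cdot By=0$, completing the square gives
$$u\cdot Bw=u\cdot Bu+w_3\,u\cdot By'\ge-\gamma\eta^2/4 .$$
Therefore
$$(1+\eta/q)\|Y\|\ge sw_1^2-R^2\gamma_1^2/4-2\gamma|w_1|\ge w_1^2/2$$
for large $C_1$. □

Let $\mathcal B$ be the complement of $\mathcal G$. One-step expectations are conditional on $e$.

**Lemma 2.2.** (i) *We have $\mathbb ER^4\le C$ and $\mathbb E[R^j1_{\mathcal B}]\le Ch^{(4-j)/2}$ for $0\le j\le4$.*

(ii) *There is a constant $r_0>0$ such that, for $r\le r_0$ and $t\ge1/\tau$,*
$$\mathbb E[R^41_{\{|w_1|\le t\}}]\le C\sqrt\tau\,t .$$

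(iii) *We have $\mathbb E\hat g\ge c\tau h$. For fixed $t_1$ and large $\tau$, the condition $r\le t_1/\sqrt\tau$ implies $\mathbb E\hat g\ge c(t_1)\sqrt{\tau/\gamma}$.*

*Proof.* (i) Independence and (A1) give $\mathbb E(\nu\cdot u)^4\le C\tau^{-2}$ for unit $u$. Minkowski's inequality in an eigenbasis of $B$ gives $\mathbb EN^2\le C\gamma_0^2$. Hence $\mathbb ER^4\le C$. The other bounds follow because $R\ge ch^{-1/2}$ on $\mathcal B$.

(ii) The summands of $\tau w_1$ are copies of $s(\xi\cdot y)(\xi\cdot v)+r(\xi\cdot v)^2$. For small $r$, (A1) and (A2) give them variance $\asymp1$ and bounded third absolute moment.

Split the block into two nearly equal halves. By the Berry–Esseen theorem, the contribution of either half to $w_1$ lies in any given interval of length $2t$ with probability at most $C(\sqrt\tau\,t+\tau^{-1/2})\le C\sqrt\tau\,t$. Since $R-1$ is a seminorm of $\nu$, we have $R\le R'+R''$, where each term depends on one half and has bounded fourth moment. For each term, condition on its own half and apply the interval bound to the other half.

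(iii) With probability at least $1/2$ we have $R\le C$. Then $q\ge1/2$ and $w_1^2+\rho\le C(r^2+1/\tau)$. As $\lambda_n\le\gamma\le C/\tau$, (2.2) gives $\hat g\ge c\tau h$.

Now let $r\le t_1/\sqrt\tau$. For $t\le\tau^{-1/2}$, the Berry–Esseen theorem gives
$$\mathbb P(|w_1|\le t)\ge c'\sqrt\tau\,t-C/\sqrt\tau,$$
where $c'>0$ depends on $t_1$. Take $t=C'\sqrt\gamma$ with $C'\ge1$ large. If $t>\tau^{-1/2}$, then $\gamma$ is of order $1/\tau$ and the first bound suffices. Otherwise the probability is at least $c'\sqrt\tau\,t/2$, because $\sqrt\gamma\ge1/\tau$. By (ii) and Markov's inequality, at least half of this probability comes from outcomes with $R\le C(t_1)$. On those outcomes $\hat g\ge c(t_1)/\gamma$. □

The term $N/p$ in (2.3) is too large to ignore. However, the reflection $\varphi\mapsto\pi/2-\varphi$ reverses its effect at each step, so it cancels over two steps. The next lemma builds this cancellation into the test function.

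**Lemma 2.3.** *Let $f\in C^2[0,\pi/2]$ be symmetric about $\pi/4$, and put $\tilde f=f-\gamma_0f'/(2\bar p)$. If $|f'|\le K$ and $|f''|\le K/\bar p$ within distance $p/4$ of $\varphi$, then*
$$\mathbb E[(\tilde f(\varphi_+)-\tilde f(\varphi))1_{\mathcal G}]=\mathbb E[(f(\varphi+\vartheta)-f(\varphi))1_{\mathcal G}]+O\big(K\sqrt\gamma\,h+K\sqrt h/\tau\big).\tag{2.4}$$
*Moreover, there are constants $h_0,C_2$ such that $h\le h_0$ implies*
$$|\mathbb E[\vartheta1_{\mathcal G}]|\le C_2\Big(\frac1\tau+\frac{h^{3/2}}{\sqrt\tau}\Big),\qquad \frac1{2M\tau}\le\mathbb E[\vartheta^21_{\mathcal G}]\le\frac C\tau .\tag{2.5}$$

*Proof.* If $\mathcal G$ is nonempty, then $p\asymp\bar p$. The function $f'/\bar p$ is antisymmetric and has derivative $O(K/p^2)$ on the relevant interval. Hence, on $\mathcal G$, (2.3) yields
$$\tilde f(\varphi_+)-\tilde f(\varphi)=f(\varphi+\vartheta)-f(\varphi)+f'(\varphi)\frac{\gamma_0-N}p+O\Big(\frac{KR^2\gamma\eta}{p^2}\Big).$$
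The last term has expectation $O(K\gamma\sqrt\tau\,h)=O(K\sqrt\gamma\,h)$.

Since $\xi\cdot B\xi=\|a\|^2-(a\cdot v)^2$, assumptions (A1), (A3) and the Cauchy–Schwarz inequality give
$$\mathbb EN=\tau^{-1}\big(\mathbb E[(\xi\cdot z)^2\,\xi\cdot B\xi]-z\cdot Bz\big)=\gamma_0+O(\tau^{-3/2}).$$
Thus $\mathbb E[(\gamma_0-N)1_{\mathcal G}]=O(\tau^{-3/2}+\gamma h)$, which proves (2.4).

Finally, $\nu\cdot z^\perp$ has mean zero and, by (A2), variance at least $1/(M\tau)$. Lemmas 2.1(i) and 2.2(i) then give (2.5). □

**Theorem 2.1.** *Let $\tau\ge2$ and assume (A1)–(A4). For every starting point, Algorithm 1 satisfies*
$$\mathbb ET_\varepsilon\le C\Big[\Big(\sqrt{\kappa\kappa_\tau}+\frac\kappa\tau\Big)\ln\tau\,\Big(1+\ln\frac1\varepsilon\Big)+\tau\Big],\tag{2.6}$$
*where $C$ depends only on $M$.*

*Proof.* Since $1-g\le e^{-g}$ and $g\le1$,
$$\sum_{k<T_\varepsilon}g_k\le1+\ln(1/\varepsilon).\tag{2.7}$$
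The Cauchy–Schwarz inequality, (A1) and (A4) give $\mathbb Eg\ge\lambda_n(\mathbb Eq)^2/\mathbb E[w\cdot\Sigma w]\ge c\lambda_n$. This proves (2.6) for bounded $\tau$.

For large $\tau$, we construct a function $\Phi$ with $|\Phi|\le C$ such that
$$\mathbb E\Phi(\varphi_+)-\Phi(\varphi)\le-\frac c\tau+\frac{C\Gamma}\tau\,\mathbb E\hat g\qquad\text{for every }e\ne0.\tag{2.8}$$
If $e_+=0$, we set $\Phi(\varphi_+)=0$. Summing (2.8) over $k<\min\{T_\varepsilon,j\}$, using (2.7) and letting $j\to\infty$ gives
$$\mathbb ET_\varepsilon\le C\tau+C\Gamma\kappa(1+\ln(1/\varepsilon)).$$
This implies (2.6), because $\sqrt\gamma\,\kappa\le\sqrt{\kappa\kappa_\tau}+\kappa/\tau$.

*The test function.* Let $L=\max\{1,8MC_2\}$ and define
$$f_0(\varphi)=\cosh\frac{L\pi}4-\cosh\big(L(\varphi-\tfrac\pi4)\big),\qquad f_1(\varphi)=\frac1{\sqrt\tau}\ln\frac{(1+\sqrt\tau\varphi)(1+\sqrt\tau(\frac\pi2-\varphi))}{1+\sqrt\tau\,\frac\pi2}.$$
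Both functions are symmetric, concave and zero at the endpoints. They satisfy
$$-f_0''\ge\max\{L|f_0'|,L^2\},\qquad |f_1'|\le C\sqrt h,\qquad -f_1''\asymp\sqrt\tau\,h .$$
After decreasing $h_0$, Taylor's formula and (2.5) give, for $h\le h_0$,
$$\mathbb E[(f_1(\varphi+\vartheta)-f_1(\varphi))1_{\mathcal G}]\le-\frac{ch}{\sqrt\tau}+\frac{C\sqrt h}\tau,\tag{2.9}$$
$$\mathbb E[(f_0(\varphi+\vartheta)-f_0(\varphi))1_{\mathcal G}]\le-\frac{L^2}{8M\tau}+\frac{Ch^{3/2}}{\sqrt\tau}+\frac C{\tau^{3/2}}.$$
Put $f=f_0+f_1$, so that $|\tilde f|\le C\bar p$. By (2.4), after decreasing $h_0$ again,
$$\mathbb E[(\tilde f(\varphi_+)-\tilde f(\varphi))1_{\mathcal G}]\le-\frac c\tau-\frac{ch}{\sqrt\tau}+C\sqrt\gamma\,h\qquad(h\le h_0).\tag{2.10}$$

Fix a constant $\Phi^*\ge\sup|\tilde f|$, and define
$$\Phi=\min\Big\{\Phi^*,\ \tilde f+W\Big(\frac\gamma s+\frac1{\sqrt\tau}\Big)1_{\{s\le t_0/\sqrt\tau\}}\Big\},$$
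with $\Phi(0)=\Phi^*$. We choose $t_0$, $W$, a constant $t_1$, and the lower bound on $\tau$, in this order. The added penalty vanishes unless $\cos\varphi\ge1/2$. Hence
$$-C\tau^{-1/2}\le\Phi\le C(\cos\varphi+\tau^{-1/2}),\tag{2.11}$$
where $C$ is independent of $t_0$ and $W$. Write $\Delta=\Phi(\varphi_+)-\Phi(\varphi)$. By Lemma 2.2(iii), the bound
$$\mathbb E\Delta\le-c/\tau+C\Gamma h\tag{2.12}$$
implies (2.8). We prove (2.12) in the first three of the following four cases.

*Case 1: $t_0/\sqrt\tau<s\le r$.* On $\mathcal G$, the penalty vanishes before and after the step. On $\mathcal B$ we have $s\le C\eta$, so Lemma 2.1(ii) and (2.11) give $\Delta\le C(\eta+R^2\gamma\sqrt\tau)$. Thus
$$\mathbb E[\Delta1_{\mathcal B}]\le C(h^{3/2}/\sqrt\tau+\sqrt\gamma\,h).$$
Since $h\le2/t_0^2$, adding (2.10) proves (2.12) for large $t_0$.

*Case 2: $s\le t_0/\sqrt\tau$.* Lemma 2.1(ii) and (2.11) give
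$$\mathbb E\Phi(\varphi_+)\le\min\{\Phi^*,\,C(t_0/\sqrt\tau+\gamma/s)\}.$$
For large $W$ we obtain $\mathbb E\Delta\le0$. Here $h\ge c$ and $\Gamma\ge1/\tau$, so (2.12) holds.

For the remaining cases, put
$$\Theta=1_{\{|w_1|\le1/\tau\}}+\frac{R^2\gamma_1}{\max\{|w_1|,1/\tau\}}.$$
When $r\le s$, Lemma 2.1(iii) gives
$$\Delta\le C(r+\eta+\Theta).\tag{2.13}$$
Indeed, its upper bound controls $\tilde f(\varphi_+)$ and its lower bound controls the penalty. If its hypotheses fail, then $\eta+\Theta\ge c$, and (2.13) is trivial.

For $r\le r_0$, summing Lemma 2.2(ii) over dyadic ranges of $|w_1|$ gives
$$\mathbb E\big[R^4/\max\{|w_1|,1/\tau\}\big]\le C\sqrt\tau\ln\tau .$$
Together with $R\ge ch^{-1/2}$ on $\mathcal B$, this yields
$$\mathbb E\Theta\le C(\tau^{-1/2}+\Gamma),\qquad \mathbb E[\Theta1_{\mathcal B}]\le C(h^2/\sqrt\tau+\Gamma h).\tag{2.14}$$

*Case 3: $t_1/\sqrt\tau<r<s$.* Take $t_1\ge2t_0$. On $\mathcal G$ we have $\sin\varphi_+\ge3r/4$, so the penalty again vanishes. If $r>r_0$, then $\mathbb P(\mathcal B)\le C\tau^{-2}$. Otherwise (2.13) and (2.14) give
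$$\mathbb E[\Delta1_{\mathcal B}]\le C(h^{3/2}/\sqrt\tau+\Gamma h).$$
Adding (2.10) proves (2.12) for large $t_1$.

*Case 4: $r\le t_1/\sqrt\tau$.* By (2.13) and (2.14), $\mathbb E\Delta\le C\ln\tau/\sqrt\tau$. Lemma 2.2(iii) gives $(\Gamma/\tau)\mathbb E\hat g\ge c\ln\tau/\sqrt\tau$. Hence (2.8) holds in this case too. □

We remark that Theorem 2.1 also gives a mean-square rate, which can be compared directly with (1.4). Let $k_0$ be twice the right side of (2.6) at $\varepsilon=1/2$, rounded up. Markov's inequality, monotonicity of the error and the Markov property give
$$\mathbb E\|e_k\|^2\le(3/4)^{\lfloor k/k_0\rfloor}\|e_0\|^2 .$$

For a random matrix, the assumptions need only be checked for the distribution of one row.

**Corollary 2.1.** *Let $\mu$ satisfy (A1)–(A4), and let $A$ have $m$ independent rows drawn from $\mu$. Suppose that $\tau\ge C$ and $m\ge Cn\tau^4$. With probability at least $0.99$, Algorithm 1 with uniform sampling from $A$ satisfies (2.6) for every consistent right-hand side and starting point. Here $\kappa$ and $\kappa_\tau$ are those of $\mu$.*

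*Proof.* Define $\varphi$, $\hat g$ and $\Phi$ using $\mu$. Consider the sets of blocks described by $\{e_+=0\}$, $\{e_+\ne0,\ \cos^2\varphi_+\le t\}$ and $\{g\ge t\}$. Each is given by boundedly many polynomial inequalities of bounded degree in the parameters $(e,t)\in\mathbb R^{n+1}$. Such a class has VC dimension $O(n)$ [16].

For $j$ independent blocks, the expected uniform error of empirical probabilities on this class is at most $C\sqrt{n/j}$ [17, Theorem 8.3.23]. Average this estimate over all ways to form $\lfloor m/\tau\rfloor$ disjoint blocks from the rows. A sampled block has a repeated index with probability at most $\tau^2/m$. Thus, with probability $0.99$, sampling from $A$ instead of $\mu$ changes all these probabilities by at most
$$\beta=C\big(\sqrt{n\tau/m}+\tau^2/m\big).$$
The function $\Phi$ has total variation $O(1)$, and $(\Gamma/\tau)\hat g\le\ln\tau$. The two sides of (2.8) therefore change by $O(\beta\ln\tau)$. For $m\ge Cn\tau^4$, this is absorbed by the term $-c/\tau$. □

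An iteration of Algorithm 1 costs $O(\tau n)$ operations, the same order as with a constant stepsize. It needs neither a pseudoinverse nor the full residual. The gain concerns the number of iterations at a given block size. We do not claim fewer total row operations than the one-row method.

## 3. Examples and lower bounds

### 3.1. Example 1. coherent systems and greedy blocks

Let $n=2\ell+1$ with $\ell\ge5$. Let $A$ consist of all unit rows
$$a=2^{-1/2}(1,\sigma/\sqrt\ell),$$
where $\sigma\in\{0,\pm1\}^{2\ell}$ has exactly $\ell$ nonzero entries. Then $\lambda_1=1/2$, the other eigenvalues are $1/(4\ell)$, and $\kappa=n-1$.

Khintchine's inequality gives (A1). The variance in (A3) is zero, and (A4) holds for $\tau\le n$. For a unit vector $y\perp v$, the variable $Z=\xi\cdot y$ is symmetric with $\mathbb EZ^2=1$, and expanding its fourth moment gives $\mathbb EZ^4\ge2$. Therefore
$$\mathbb E(r+sZ)^2(rZ-s)^2=p^2(\mathbb EZ^4-1)+(r^2-s^2)^2\ge1/4,\tag{3.1}$$
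which is (A2). For $2\le\tau\le n$, Theorem 2.1 gives
$$\mathbb ET_\varepsilon\le C\Big[\frac{n\ln\tau}{\sqrt\tau}\Big(1+\ln\frac1\varepsilon\Big)+\tau\Big].$$

**Proposition 3.1.** *For this matrix, there is an initial error for which GABK with equal weights and $\delta=1$ satisfies $\|e_k\|^2\ge(1-4/\ell)^k\|e_0\|^2$ for every $\zeta\in(0,1]$. The same holds if every block contains all rows.*

*Proof.* Let $e$ be a multiple of $(u/\sqrt\ell,1,0,\dots,0)$ with $1/2\le|u|\le1$. By symmetry, take $u>0$. The residuals are proportional to $u+\sigma_1$. The classes $\sigma_1=1,0,-1$ contain fractions $1/4,1/2,1/4$ of the rows. A greedy block consists of the first class, the first two, or all three.

Sign symmetry keeps the update in the first two coordinates. The new error is orthogonal to the update, so $\sum_{\mathcal J}(u+\sigma_1)(u_++\sigma_1)=0$. In the three cases,
$$u_+=-1,\qquad u_+=-\frac{u+1}{3u+1},\qquad u_+=-\frac1{2u}.$$
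Thus $1/2\le|u_+|\le1$. The update is parallel to $(1,-u_+/\sqrt\ell,0,\dots,0)$, so $g\le(u-u_+)^2/\ell\le4/\ell$. □

As $\varepsilon\to0$, GABK therefore needs order $n$ iterations per digit on this instance. Random blocks of size $n$ need $O(\sqrt n\ln n)$.

The theorem also covers the usual test rows with independent entries uniform on $[t,1]$, where $0\le t<1$. After scaling, the entries have mean $1$ and variance $\omega^2\le1/3$. Then $\lambda_1=n+\omega^2$ and the other eigenvalues equal $\omega^2$. Independence gives (A1) and a variance $O(\omega^4n)$ in (A3). Also $\xi\cdot v=1+O(n^{-1/2})$ in $L^8$ and $\mathbb EZ^4\ge9/5$, so the identity in (3.1) gives (A2) for large $n$. For $\tau\le n$, (A3) and (A4) hold, and the rate in (2.6) improves on $\kappa$ by a factor of order $\min\{\sqrt\tau/\omega,\tau\}/\ln\tau$.

### 3.2. Example 2. Gaussian rows with one or two dominant eigenvalues

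**Theorem 3.1.** *Let $a\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(I_d,\lambda I_{n-d})$. Suppose that $\tau_0\le\tau\le n/8$, where $\tau_0$ is an absolute constant, and that $e_0$ is outside the dominant eigenspace. Put*
$$\mathcal T=\liminf_{\varepsilon\to0}\frac{\mathbb ET_\varepsilon}{\ln(1/\varepsilon)}.$$

(a) *If $d=1$ and $1/\tau\le n\lambda\le1$, then $\mathcal T\ge c\sqrt{n/(\lambda\tau)}\asymp\sqrt{\kappa\kappa_\tau}$.*

(b) *If $d=2$ and $n\lambda=1$, then $\mathcal T\ge cn=c\kappa$.*

In case (a), assumptions (A1)–(A4) hold with an absolute $M$, and $\kappa/\tau\le C\sqrt{\kappa\kappa_\tau}$. Thus the rate in Theorem 2.1 is sharp there up to the factor $\ln\tau$.

*Proof.* Write $z=rv+sy$, now with $v,y$ unit vectors in the two eigenspaces. Define $p,\bar p,h$ as before. Rotation invariance gives
$$\tilde w:=w/q=z+\mathbf g/\chi,$$
where $\chi^2\sim\chi^2_\tau$ and $\mathbf g$ is an independent standard Gaussian vector orthogonal to $z$. Put
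$$t=\mathbf g\cdot z^\perp/\chi,\qquad \tilde w_1=r-st,\qquad \tilde w_2=s+rt .$$
Let $U,V$ be the squared norms of the remaining parts of $\tilde w$ in the two eigenspaces. Then $\chi$, $\chi t$, $\chi^2U\sim\chi^2_{d-1}$ and $\chi^2V\sim\chi^2_{n-d-1}$ are independent.

*Step 1: reduction to an occupation bound.* Let $D=\tilde w\cdot\Sigma\tilde w\ge\tilde w_1^2+\lambda V$. One step multiplies the squared norm of the nondominant error by
$$Q=(1-\beta\tilde w_2)^2+\beta^2V=(1-\lambda/D-\beta rt)^2+\beta^2V,\qquad \beta=\frac\lambda{Ds}.$$
Minimizing each expression over its displayed $\beta$ gives
$$Q\ge\frac V{V+1+t^2},\qquad Q\ge(1-\lambda/D)^2\frac V{V+t^2}.$$
The event $V<2$ has probability at most $Ce^{-cn}$. On it we use the first bound and the Cauchy–Schwarz inequality. Elsewhere $\lambda/D\le1/2$, and we use the second. Since $\mathbb E[t^2/V]\le C/n$,
$$\mathbb E[-\ln Q]\le4\lambda\,\mathbb E[1/D]+C/n .$$

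If $r>s$, then $|\tilde w_1|\ge r/2$ except with probability $Ce^{-c\tau}$. Since $\|1/(\lambda V)\|_{L^2}\le C\tau^2$, we obtain $\mathbb E[1/D]\le C$.

If $r\le s$, condition on $\chi$ and $V$. The density of $\tilde w_1$ is at most $C\chi$ everywhere, and at most $C/(\chi r^2)$ on $[-r/2,r/2]$. Using $\int(u^2+\lambda V)^{-1}du=\pi/\sqrt{\lambda V}$, we obtain
$$\mathbb E[1/D]\le C(n\lambda)^{-1/2}\min\{\tau,r^{-2}\}\le C(n\lambda)^{-1/2}\tau h .$$
Put $H_j=\sum_{k<j}\mathbb E[h_k1_{\{r_k\le s_k\}}]$. We have shown that
$$\mathbb E\ln\frac{\|e_0\|^2}{\|e_j\|^2}\le C(e_0)+Cj\Big(\lambda+\frac1n\Big)+C\tau\sqrt{\frac\lambda n}\,H_j .\tag{3.2}$$
It remains to prove
$$H_j\le C(j+\tau)/\sqrt\tau\ \text{ in case (a)},\qquad H_j\le C(j/\tau+\ln\tau)\ \text{ in case (b)}.\tag{3.3}$$
Indeed, the right side of (3.2) then grows with slope at most $C\sqrt{\lambda\tau/n}$ or $C/n$, respectively. Markov's inequality for the nonnegative logarithm in (3.2) gives the theorem.

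*Step 2: one dominant eigenvalue.* Apply Lemma 2.3 to $F=p-Wf_1$, where $W$ is a new large constant. When $h\le\min\{h_0,W^{-2}\}$, the constant $K$ in that lemma is independent of $W$. Equations (2.5) and (2.9) then give
$$\mathbb E[(\tilde F(\varphi_+)-\tilde F(\varphi))1_{\mathcal G}]\ge(cW-C)h/\sqrt\tau-C/\tau .$$
For all angles,
$$p/2-C_W\tau^{-1/2}\le\tilde F\le p+C_W\tau^{-1/2}.$$
Put $\Psi=\max\{\tilde F,t_2/\sqrt\tau\}$, with $t_2$ so large that $\tilde F>t_2/\sqrt\tau$ implies the preceding restriction on $h$.

At such a state, the event $\mathcal B$ costs at most $C\bar p\,h^2\le Ch/\sqrt\tau$. For large $W$, the expected increment of $\Psi$ is therefore at least $h/\sqrt\tau-C/\tau$.

At every other state, $\Psi$ cannot decrease and $p\le C/\sqrt\tau$. Suppose also that $r\le s$. For any fixed $C'$, the Berry–Esseen and Markov inequalities show that, with probability bounded below, $|w_1|\ge C'/\sqrt\tau$ and $R$ is bounded. For large $C'$, Lemma 2.1(iii) shows that $\Psi$ then increases by at least $\tau^{-1/2}$.

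Thus the expected increment is always at least $ch1_{\{r\le s\}}/\sqrt\tau-C/\tau$. Since $\Psi$ is bounded, summation proves (3.3) in case (a).

*Step 3: two dominant eigenvalues.* Now put $R=1+\sqrt\tau(|t|+\sqrt U+\sqrt{\lambda V})$. Define $\eta,\mathcal G,\mathcal B$ from this $R$, with $c_0$ small. Again $\mathbb ER^4\le C$ and $\mathbb P(\mathcal B)\le Ch^2$.

Let $X$ and $S$ be the norms of the dominant and nondominant parts of $Dz-\Sigma\tilde w$. Then
$$X^2=\big(r(U+\lambda V+\lambda\tilde w_2^2)-s\tilde w_1\tilde w_2\big)^2+U,$$
$$S^2=\big(s(\tilde w_1^2+U+\lambda V)-\lambda r\tilde w_1\tilde w_2\big)^2+\lambda^2V .$$
If $r\le s$, the event $\{R\le C,\ t\le-\tau^{-1/2}\}$ has probability at least $c$. On it, $X\asymp\bar p$ and $S\asymp\bar p^2$. Hence, for some $c_1>0$,
$$\mathbb P(c_1\bar p\le s_+\le C\bar p)\ge c\qquad(r\le s).\tag{3.4}$$

Put $\Psi=\ln\max\{p,c_1/\sqrt\tau\}$. Its increment $\Delta\Psi$ is nonnegative when $s<c_1/\sqrt\tau$. We claim that, for a small constant $s_0$,
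$$\mathbb E\Delta\Psi\ge-Ch+c\ln\Big(1+\frac1{\tau s^4}\Big)1_{\{c_1/\sqrt\tau\le s\le s_0\}}.\tag{3.5}$$

First let $p\ge t_3/\sqrt\tau$, with $t_3$ large. The event $\mathcal B$ costs at most $Ch^2\ln(\sqrt\tau\,p/c_1)\le Ch$. On $\mathcal G$,
$$\ln\cot\varphi_+=\ln\frac{\tilde w_2}{\tilde w_1}+J+O(\eta^2/p^2),\qquad J=\frac12\ln\Big(1+\frac U{(s\tilde w_1\tilde w_2)^2}\Big).$$
Recall that $\ln p=-\ln(2\cosh\ln\cot\varphi)$. Without $J$, the expected increment is $O(h)$, by Taylor's formula and the symmetry of $t$.

If $s>s_0$, then $J=O(\eta^2/p^2)$. If $s\le s_0$, then $\ln(\tilde w_2/\tilde w_1)+J\le-1$ for small $s_0$ and $c_0$. In this range, $J$ increases $\ln p_+$ by at least $J/2$. Moreover $\mathbb P(\mathcal G\cap\{U\ge1/\tau\})\ge c$ for large $t_3$. This proves (3.5) when $p\ge t_3/\sqrt\tau$.

If $p<t_3/\sqrt\tau$, then $h\asymp1$ and $\Delta\Psi\ge-C$. When also $c_1/\sqrt\tau\le s\le s_0$, the event $\{R\le C,\ U\ge1/\tau\}$ has probability at least $c$ and gives $X\asymp S\asymp\tau^{-1/2}$. On it, $\Delta\Psi\ge\frac12\ln\tau-C$. This completes the proof of (3.5).

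Given a large constant $W$, choose $s_1\le s_0$ small and then $\tau$ large, so that
$$\ln(1+1/(\tau s^4))\ge Wh\qquad\text{for }0<s\le s_1 .$$
This is possible because $h\le\min\{1,2/(\tau s^2)\}$ there. Put $H_j'=\sum_{k<j}\mathbb E[h_k1_{\{c_1/\sqrt\tau\le s_k\le s_1\}}]$. Summing (3.5), with the nonnegative increment at states $s<c_1/\sqrt\tau$, gives
$$(cW-C)H_j'\le CH_j+C_Wj/\tau+C\ln\tau .$$
By (3.4), $H_j\le C(H_j'+1)+C_Wj/\tau$. For large $W$, these two inequalities give (3.3) in case (b). □

## 4. Conclusions

Under (A1)–(A4), the extrapolated stepsize with random blocks replaces the condition number $\kappa$ by $(\sqrt{\kappa\kappa_\tau}+\kappa/\tau)\ln\tau$, at an additive cost of $O(\tau)$ iterations. It can therefore beat every constant stepsize by an unbounded factor, without tuning or momentum. The Gaussian examples show that the rate is sharp up to $\ln\tau$ and that the gain can disappear with two dominant singular values. Example 1 shows that greedy selection, or using all rows, can also remove it. The exact logarithmic factor, block sizes beyond (A4), and relaxations $\delta\ne1$ remain open.
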